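# Constant Delay per Operation for Logarithmic Number Systems without Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Logarithmic Number System (LNS), multiplication is a fixed-point addition, which a redundant representation performs in constant time. Addition needs a transcendental function, whose evaluation to $p$ binary places takes order $\log p$ gate delays. We show that this delay need not be paid at every operation. Consider straight-line LNS programs on positive numbers, with $p$ fractional and $O(\log p)$ integer bits, that do not overflow and whose subtractions stay a fixed distance from cancellation. Such a program of depth $D$ can be executed, with error at most $2^{-p}$ per operation, by a non-uniform Boolean circuit of polynomial size and depth $O(D+\log p\,\log^*p)$. For $D\le p/2$, depth $\Omega(D+\log p)$ is necessary. The upper bound holds for any fixed finite set of uniformly analytic Lipschitz operations. We also construct a clocked redundant format, with words of $p^{O(\log^*p)}$ bits, in which each of these operations has constant depth and bounded fan-out. For signed $+,-,\times,\div$ with arbitrary cancellation, on magnitudes up to $2^{\mathrm{poly}(p)}$ and divisors down to $2^{-\mathrm{poly}(p)}$, we obtain depth $O(\log^*p)$ with words of polynomial length.

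## 1 Introduction

The attraction of LNS is that multiplication, division and square root become additions, subtractions and shifts. With signed digits [3], their delay is independent of the precision. The price is paid in addition and subtraction, which require the Gaussian logarithms

$$\Phi^+(z)=\log_2(1+2^z),\qquad \Phi^-(z)=\log_2(1-2^z).$$

Nguyen, Solovyev and Gopalakrishnan [1] prove error bounds for the standard ways of computing these functions: table look-up with Taylor interpolation, error correction, and co-transformation. Each layer of correction buys accuracy with more work. This raises a question about LNS itself: *must the delay of an addition grow with its accuracy?*

For a single addition with binary inputs and output, it must. We show that for a sequence of dependent operations it need not. Specifically:

- **Programs (Theorem 7.2).** A program of depth $D$ runs in Boolean depth $O(D+\log p\,\log^*p)$, with $p^{O(1)}$ gates per operation. In the worst case this is optimal up to a constant factor for $\log p\,\log^*p\le D\le p/2$, and up to a factor $O(\log^*p)$ for smaller $D$.
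- **A carry-free format (Theorem 8.2).** There is a format in which LNS addition, multiplication, division, square root and non-cancelling subtraction all have constant depth. Its word length is $p^{O(\log^*p)}$, however many operations are performed.
- **Cancellation (Theorem 8.3).** A second format supports signed $+,-,\times,\div$ over the same dynamic range, including cancelling subtractions, in depth $O(\log^*p)$ with polynomial word length.

The first two results use only analyticity and bounded sensitivity. They apply equally to signed fixed-point programs that mix products, exponentials, logarithms and trigonometric functions on fixed compact domains free of singularities.

**Problem statement.** We count the depth of Boolean circuits with fan-in two. As in [1], accuracy means absolute error in the stored logarithm. Each operation may err by $2^{-p}$, and correct rounding is not required.

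**Scope.** Our circuits contain precomputed tables and are non-uniform. Programs are straight-line and must not overflow. In the constant-delay results, $\Phi^-$ is used only on $(-\infty,-1]$, the range that [1] treats without co-transformation. Any fixed negative endpoint would do. Our formats are clocked, meaning that every live word is updated in every cycle. As with carry-save numbers, comparison and output require a slower conversion. The results are asymptotic, and we make no claim about practical word lengths.

**Organization.** Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 explains the construction informally. Sections 5 and 6 compute the leading digits and their correction. Section 7 treats whole programs, and Section 8 builds the formats. Section 9 concludes.

## 2 Related Work

We list the main approaches to low delay, and the ideas that we take from them.

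**Table-based LNS [1, 2].** These designs finish each evaluation of $\Phi^\pm$ before a dependent operation starts. Elementary functions have circuits of logarithmic depth (see [10]), so this approach gives depth $O(D\log p)$.

**Redundant representations [3, 4, 5].** Signed digits make fixed-point addition carry-free [3]. Winograd's lower bounds on arithmetic delay [4] assume a unique code for each result, so they do not apply to redundant formats. Redundant logarithmic arithmetic [5] postpones subtraction by storing pairs of positive numbers, but still evaluates $\Phi^+$ at each addition.

**On-line arithmetic [6, 7].** Passing digits from one operation to the next, most significant first, gives constant delay per operation. The last digit arrives order $p$ steps after the first, so the depth is $O(D+p)$. Lemma 5.1 is a table version of this method, which we use for only $O(\log p)$ digits.

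**Recursive residue arithmetic [8].** Jung showed that arithmetic circuits of depth $O(\log n)$ over the integers have Boolean circuits of depth $O(\log n\,\log^*n)$; see also [11, 12]. This is the closest earlier result. Applied to blocks of $\log p$ levels, it executes rational operations in depth $O((D+\log p)\log^*p)$. By itself it gives no saving for transcendental operations, because their approximating polynomials already have arithmetic depth of order $\log p$. Lemma 3.2 is Jung's argument with wider sums.

**Newton's method and relaxed evaluation [13, 14, 15].** Applying a Newton-type iteration to all steps of a computation at once is an established idea [13, 14]. Using late terms of a series only in low degree is the principle of relaxed evaluation [15]. We combine the two so that each doubling of precision adds only a constant number of multiplication layers.

**Comparison.** To our knowledge, no earlier construction has both constant delay per operation and a start-up delay polylogarithmic in $p$. We also know of no earlier real format of subexponential length with bounded-fan-in, constant-depth addition and multiplication.

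## 3 Background, Notations

Logarithms have base 2. We write $\log^*p$ for the number of applications of $\log$ needed to bring $p$ down to at most 1. Throughout,

$$p\ge32,\qquad J=\lceil\log p\rceil,\qquad T=\log^*p,$$

so that $T\le J$ and $TJ\le p$. For a real vector, $|\cdot|$ is the maximum norm. For an exponent vector $e$, $|e|$ is the sum of its entries. Binary numbers are in sign-magnitude form.

We use three standard facts.

- **(F1)** A table with $a$ address bits has depth $O(a)$ and size $2^{O(a)}$ per output bit.
- **(F2)** Sums and products of $m$ integers of $m$ bits, and division with remainder of $m$-bit integers, have depth $O(\log m)$ and size $m^{O(1)}$ [9].
- **(F3)** A circuit with $n$ outputs, size $S$ and depth $\Lambda$ has an equivalent of fan-out two, size $O(S+n)$ and depth $O(\Lambda+\log n)$ [16].

**Definition 3.1.** Let $K\ge2$ be a power of two. An operation $g$ with domain $\Omega\subseteq\mathbb R^2$ is *$K$-tame* if the following hold on the open $1/K$-neighbourhood $\Omega^+$ of $\Omega$:

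1. $g$ is real analytic;
2. $|g(a)-g(b)|\le K|a-b|$ for all $a,b\in\Omega^+$;
3. $|\partial^eg(a)/e!|\le K^{|e|}$ for all $a\in\Omega^+$ and $e\ne0$.

> **Example 1: LNS.** On stored logarithms, multiplication, division, square root and copying are $x+y$, $x-y$, $x/2$ and $x$. Addition is $x+\Phi^+(y-x)$ on $\mathbb R^2$. Subtraction is $x+\Phi^-(y-x)$ on $\{y-x\le-1\}$.
>
> The derivatives $(\Phi^\pm)'(z)=\pm2^z/(1\pm2^z)$ are holomorphic and bounded by 3 within complex distance $1/2$ of $\mathbb R$ and of $(-\infty,-1]$, respectively. Cauchy's estimates and the convexity of the domains show that all six operations are tame for an absolute constant $K$.

> **Example 2: Fixed point.** Every function analytic on a neighbourhood of a compact set $\Omega$ is tame for some $K$. This covers $xy$, $e^x$ and $\sin x$ on $[-1,1]^2$, and $x/y$ and $\ln x$ on $[1,2]^2$.

We fix a finite set $\mathcal G$ of $K$-tame operations that includes copying on $\mathbb R^2$. Put $\sigma=1/(8K)$, and let the number of integer bits be $q$, where $1\le q\le KJ$. Implied constants depend only on $\mathcal G$ and $K$.

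**Programs.** A program of depth $D$ has nodes on levels $0,\dots,D$. Level 0 holds the inputs. Every other node $v$ has a label $g_v\in\mathcal G$ and two children $v_1,v_2$ on the preceding level, which may coincide. Any straight-line program takes this form after copies are inserted, and we count the copies as operations. A circuit is built for fixed wiring, and receives the inputs and labels as bits.

An *$\epsilon$-execution* computes every non-input node with additive error at most $\epsilon$. An operation is *legal* if its argument lies in its domain and its operands and exact result have magnitude at most $2^q$. An execution is legal if all its operations are.

We write $x_v$ for the value of $v$ in the exact execution. A program with given inputs is *$\theta$-safe* if every $|x_v|\le2^q+\theta$ and every pair $(x_{v_1},x_{v_2})$ is within $\theta$ of the domain of $g_v$.

Suppose that a program of depth $d$ is $\sigma$-safe, and errors of size at most $\epsilon$ are injected at its inputs and nodes. By induction on the level, every value moves by at most

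$$\epsilon(1+K+\dots+K^d)\le2K^d\epsilon,\qquad\text{provided that }2K^d\epsilon\le\sigma.\tag{1}$$

**Rounds.** A *round circuit* is a layered arithmetic circuit in which every gate is a sum of at most $2^T$ products of two gates from the preceding layer. Its inputs include $0,1,-1$, so a gate can copy or subtract. Each layer is called a *round*. The following lemma is proved in the Appendix.

**Lemma 3.2 (after Jung [8]).** *Let $\ell\le2^m$ be a fixed modulus, with $2\le m\le p^{O(1)}$. A round circuit with $R$ rounds and $S$ gates, counting inputs, can be evaluated modulo $\ell$ in Boolean depth $O(T(R+\log m))$ and size $S\,p^{O(1)}$.*

## 4 High-Level Overview of the Construction

A table-based adder splits its argument into leading digits and a small remainder, and corrects the table value using the remainder. We do this for a whole block of $TJ$ levels at once. The aim is to finish the block in depth $O(TJ)$.

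**Leading digits.** We first obtain $O(TJ)$ correct digits at every node. This is enough to dominate the worst amplification of errors within the block.

**Correction.** We then apply Newton's method to all the remainders together. Each step doubles the accuracy, so $O(J)$ steps suffice. Within a step, a node is an affine function of its children. Affine maps can be composed in advance, so $T$ levels are crossed in two rounds. A later step can start on the lower levels while an earlier step is still moving upward.

**Late arguments.** The coefficients in step $j$ are analytic functions of the preceding iterate. Evaluating their Taylor polynomials directly takes order $j$ rounds, for a total of order $J^2$. However, the newest increment of the iterate is so small that it matters only in bounded degree. Older increments matter in higher degree, but they have been known for longer. Lemma 6.1 balances these two effects, so that each step adds only $O(1)$ rounds.

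The block therefore takes $O(J)$ rounds, and each round costs depth $O(T)$ by Lemma 3.2.

**From circuits to words.** A word stores the recent history of a number together with unfinished block evaluations. Each new operation advances those evaluations by a few gate levels. Old history is thus replaced by binary numbers as fast as new history appears.

## 5 Computing the Leading Digits

Lemma 5.1 treats short blocks, for which complete digit-selection tables have polynomial size.

**Lemma 5.1.** *Let $s=O(J)$. For a $2\sigma$-safe program of depth $J$ with $n$ nodes and binary inputs, a circuit of depth $O(J)$ and size $n\,p^{O(1)}$ computes, for every $v$, a multiple $c_v$ of $2^{-s}$ with $|c_v-x_v|\le2^{-s}$.*

*Proof.* Put $\xi_v=2^{-q-1}x_v\in(-1,1)$. We generate digits $b_{v,i}\in\{-1,0,1\}$ whose prefixes $X_{v,i}=\sum_{k=1}^{i}b_{v,k}2^{-k}$ satisfy

$$|\xi_v-X_{v,i}|\le2^{-i}.\tag{2}$$

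For an input, take its binary digits multiplied by its sign.

For any other node, let $\gamma=\log K+2$. Given the first $i+\gamma$ digits of both children, choose by a fixed rule a point of $\Omega^+$ whose scaled coordinates are within $2^{-i-\gamma}$ of the two prefixes. Such a point exists, since the true argument is one. The scaled value $\hat\xi$ of $g_v$ at that point satisfies

$$|\hat\xi-\xi_v|\le2K\,2^{-i-\gamma}=2^{-i-1}.$$

Set $b_{v,i}=1$ if $\hat\xi-X_{v,i-1}>2^{-i-1}$. Set $b_{v,i}=-1$ if this difference is below $-2^{-i-1}$, and set $b_{v,i}=0$ otherwise. In the first case $0<\xi_v-X_{v,i-1}\le2^{1-i}$, which gives (2). The second case is symmetric, and the third follows from the triangle inequality.

Thus $b_{v,i}$ is a function of the label and the first $i+\gamma$ digits of the children. Compute it by a tree of multiplexers with constants at the leaves. Layer $k$, counted from the leaves, is controlled by the label and the children's $k$-th digits. Let $C$ bound the depth of one multiplexer and of one input digit.

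We claim that digit $i$ on level $h$ is ready at depth $C(i+(\gamma+1)h)$. Assume this for level $h-1$. By induction on $k$, multiplexer layer $k$ is ready at depth $C(k+1+(\gamma+1)(h-1))$. Taking $k=i+\gamma$ proves the claim.

A node on level $h$ needs $q+1+s+\gamma(J-h)=O(J)$ digits. The depth is therefore $O(J)$, and the size per node is $2^{O(J)}$. Finally, convert $c_v=2^{q+1}X_{v,q+1+s}$ to binary. ∎

## 6 Correcting All Nodes at Once

In this section the program is $2\sigma$-safe and has depth $d=tJ$, for an integer $1\le t\le T$. Its inputs are multiples of $2^{-P}$, where $d\le P=O(p)$. Set

$$M=7K^2,\quad\kappa=20+8\log K,\quad\lambda=2^{-\kappa d},\quad\eta_j=\lambda^{2^j+1},\quad j^*=\lceil\log P\rceil.$$

These choices give

$$\lambda\le(20M^2)^{-2d}\le\sigma/2,\qquad\lambda^{2^{j+2}}\le\eta_j^2=\lambda\eta_{j+1}.\tag{3}$$

We assume that multiples $c_v$ of $\lambda^2$ are given, and that the remainders $r_v=x_v-c_v$ satisfy $|r_v|\le\lambda^2=\eta_0$.

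For a polynomial $f=\sum f_ey^e$, define $\|f\|=\sum|f_e|\sigma^{|e|}$. This norm is submultiplicative, and it bounds $|f(y)|$ for $|y|\le\sigma$.

### 6.1 The tables

For a non-input node $v$, truncate $(c_{v_1},c_{v_2})$ to a point $\mathbf i_v\in\sigma\mathbb Z^2$. This point is within $4\sigma$ of the domain of $g_v$. Hence the Taylor series of $g_v$ at $\mathbf i_v$ represents $g_v$ on the closed ball of radius $2\sigma=1/(4K)$.

Form $\hat g_v$ by keeping the terms of degree at most $N$ and rounding their coefficients toward zero to $N$ fractional bits. On that ball,

$$|g_v-\hat g_v|\le\sum_{|e|>N}4^{-|e|}+2^{-N}\sum_e(2\sigma)^{|e|}\le6\cdot2^{-N}.$$

Choose $N$ so that $2^{3-N}=\eta_{j^*}^2$. Then $N=O(P^2)$. Define the bivariate polynomials

$$G_v(y)=\hat g_v(c_{v_1}+y_1,\,c_{v_2}+y_2)-c_v,\qquad H_v(y)=G_v(y)-y\cdot\nabla G_v(y).$$

The remainders satisfy

$$|r_v-G_v(r_{v_1},r_{v_2})|\le\eta_{j^*}^2.\tag{4}$$

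We have $|G_v(0)|\le(K+2)\lambda^2\le1$. Summing the bounds of Definition 3.1 at radius $2\sigma$ about $\mathbf i_v$ gives $\|G_v\|\le2$. In the same way, the first partial derivatives have norm at most $3K$, and the second have norm at most $7K^2$. So $H_v$ and all these derivatives have norm at most $M$.

The coefficients of $\hat g_v$ come from a table with $O(q)$ address bits. By (F1) and (F2), the coefficients of $G_v$, $\nabla G_v$ and $H_v$ can be computed exactly in depth $O(J)$ and size $p^{O(1)}$. Each has $P^{O(1)}$ bits.

### 6.2 Evaluation at an argument that arrives gradually

Lemma 6.1 shows that a product of these polynomials can be evaluated a constant number of rounds after the last refinement of its argument.

**Lemma 6.1.** *Let $f=f_1\cdots f_k$, where $1\le k\le T$ and each $f_h$ is a polynomial in its own pair of variables. Let $0\le j\le j^*$, and let $Y_0=0,Y_1,\dots,Y_j\in\mathbb R^{2k}$ satisfy*

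$$|Y_i-Y_{i'}|\le\sigma\lambda^{2^i}\qquad(0\le i\le i'\le j).$$

*A round circuit with $p^{O(1)}$ gates computes, from the $Y_i$ and fixed integer multiples of the coefficients of the $f_h$, a number $\tilde f$ with*

$$|\tilde f-f(Y_j)|\le\|f\|\,\lambda^{2^{j+2}}.$$

*If $\tau\ge\lceil\log T\rceil$ and each $Y_i$ is ready by round $\tau+24i$, then $\tilde f$ is ready by round $\tau+24j+22$.*

*Proof.* Put $j_a=\max(0,j+1-2^a)$, and let $A$ be the least index with $j_A=0$. For $0\le a<A$, define

$$\delta_a=Y_{j_a}-Y_{j_{a+1}},\qquad E_a=2^{\,j-j_{a+1}+3},\qquad\mu_a=\lambda^{2^{j_{a+1}}/2}.$$

Then $Y_j=\sum_a\delta_a$, and

$$|\delta_a|\le\sigma\mu_a^2,\qquad\log E_a\le4\cdot2^a,\qquad2^a=j-j_a+1\le j.$$

Call $a$ *young* if $2^a\le T$, and *old* otherwise. Expand $f(\sum_a\delta_a)$ in the coordinates of the $\delta_a$. Let $\tilde f$ be the sum of the terms that satisfy both of the following conditions:

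- for each young $a$, the total degree in $\delta_a$ is less than $E_a$;
- for each old $a$ and each $h$, the degree in the two coordinates of $\delta_a$ belonging to $f_h$ is less than $E_a$.

*Error.* The integers $j_{a+1}$ are distinct and $\lambda\le1/4$, so $\sum_a\mu_a\le1$. If every coordinate of $\delta_a$ is replaced by $\sigma\mu_a$, the absolute values of all terms therefore sum to at most $\|f\|$. A discarded term has degree at least $E_a$ in some $\delta_a$. At the true argument it gains an extra factor of at most $\mu_a^{E_a}=\lambda^{2^{j+2}}$. This proves the error bound.

*Circuit.* Evaluate $\tilde f$ as nested sums

$$\sum_{e_0}\delta_0^{e_0}\sum_{e_1}\delta_1^{e_1}\cdots,$$

with the young indices outermost. Once the young exponents are fixed, the remaining conditions concern the factors separately. The remaining expression is thus a product of $k$ nested sums over the old indices. Each innermost coefficient is a coefficient of some $f_h$ times two multinomial coefficients, which have $P^{O(1)}$ bits.

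There are at most $\prod_{a\text{ young}}E_a^{2T}\le2^{16T^2}$ choices of young exponents. For each factor there are at most $\prod_aE_a^2\le2^{16j}$ choices of old exponents. All degrees are $O(P)$ in each $\delta_a$, so the circuit has $p^{O(1)}$ gates.

*Timing.* Forming $\delta_a$ takes one round, and forming its monomials takes at most $4\cdot2^a$ rounds. A sum with index $a$ has at most $E_a^{2T}$ terms, so it takes at most $2\log E_a\le8\cdot2^a$ rounds. The sums with indices $a,a-1,\dots,0$ together take at most $16\cdot2^a$ rounds. An old index also passes through the product of the $k$ factors, which takes at most $\lceil\log T\rceil\le2^a$ rounds.

Every path through $\delta_a$ therefore ends by round

$$\tau+24j_a+22(j-j_a+1)\le\tau+24j+22.$$

A path from a coefficient ends by round $\lceil\log T\rceil+16j$, which is earlier. ∎

### 6.3 The Newton iteration

Theorem 6.2 uses this schedule to pass from the leading digits to full precision.

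> **Theorem 6.2.** *Under the assumptions of this section, a program with $n$ nodes has a circuit of depth $O(d+T\log P)$ and size $n\,p^{O(1)}$ with the following property. Given the inputs, the labels and the $c_v$, it computes for every $v$ a multiple of $2^{-P}$ at distance less than $2^{-P}$ from $x_v$.*

*Proof.* Say that a node on level $h$ lies in *band* $\lceil h/T\rceil$. For $v$ in band $b\ge1$, define two sets of downward paths from $v$:

- $I(v)$ contains the paths that end in band $b$, including the empty path;
- $B(v)$ contains the paths that end on level $(b-1)T$.

A path records the choice of first or second child at each step. Each set has at most $2^T$ elements.

For a path $\pi$ ending at $u(\pi)$, let $\beta_\pi$ be the product of the derivatives $\partial_cG_w$ over its edges $w\to w_c$. For $\pi\in I(v)$, put $\alpha_\pi=\beta_\pi H_{u(\pi)}$. Give each factor its own pair of formal variables, corresponding to the children of its node. Each product has at most $T$ factors and norm at most $M^T$.

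Set $y_{v,0}=0$ for all nodes. For inputs, set $y_{v,j}=r_v$ when $j\ge1$. For the other nodes, define

$$y_{v,j+1}=\sum_{\pi\in I(v)}\tilde\alpha_\pi+\sum_{\pi\in B(v)}\tilde\beta_\pi\,y_{u(\pi),j+1}.\tag{5}$$

Here a tilde denotes the circuit of Lemma 6.1, applied to iterates $0,\dots,j$ of the relevant children.

*Error.* We prove by induction on $j\le j^*$ that

$$|y_{v,j}-r_v|\le\eta_j\qquad\text{for all }v.\tag{6}$$

This holds for $j=0$. Assume it for iterates $0,\dots,j$, where $j<j^*$. For $i\le i'\le j$ we have $|y_{v,i}-y_{v,i'}|\le2\eta_i\le\sigma\lambda^{2^i}$, so Lemma 6.1 applies. By (3), each tilde in (5) introduces an error of at most $M^T\eta_j^2$.

Evaluate all polynomials at iterate $j$. Both this iterate and the true remainders have magnitude at most $\sigma$. Taylor's theorem and (4) give

$$r_w=H_w+(\partial_1G_w)\,r_{w_1}+(\partial_2G_w)\,r_{w_2}+\rho_w,\qquad|\rho_w|\le3M\eta_j^2.$$

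Substituting this identity into itself down to the bottom of the band yields

$$r_v=\sum_{\pi\in I(v)}\bigl(\alpha_\pi+\beta_\pi\rho_{u(\pi)}\bigr)+\sum_{\pi\in B(v)}\beta_\pi r_{u(\pi)}.$$

Subtracting from (5), we obtain

$$\begin{aligned}y_{v,j+1}-r_v={}&\sum_{\pi\in I(v)}\bigl(\tilde\alpha_\pi-\alpha_\pi-\beta_\pi\rho_{u(\pi)}\bigr)\\&+\sum_{\pi\in B(v)}\Bigl((\tilde\beta_\pi-\beta_\pi)r_{u(\pi)}+\tilde\beta_\pi\bigl(y_{u(\pi),j+1}-r_{u(\pi)}\bigr)\Bigr).\end{aligned}$$

Let $\varepsilon_b$ be the largest error of iterate $j+1$ in band $b$. Then $\varepsilon_0=0$. Using $|\tilde\beta_\pi|\le2M^T$ and $|r_u|\le1$, we get

$$\varepsilon_b\le5M(2M)^T(\eta_j^2+\varepsilon_{b-1}).$$

It follows that $\varepsilon_b\le(10M(2M)^T)^b\eta_j^2\le(20M^2)^{Tb}\eta_j^2$. Since $Tb\le2d$, (3) bounds this by $\eta_{j+1}$. This proves (6).

As $\eta_{j^*}<2^{-P-1}$, rounding $c_v+y_{v,j^*}$ to the nearest multiple of $2^{-P}$ gives the required accuracy.

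*Rounds.* We claim that $y_{v,j}$, for $v$ in band $b$, is ready by round

$$\lceil\log T\rceil+2b+24j.\tag{7}$$

Use induction on $j$ and then on $b$. By Lemma 6.1, the tildes in (5) are ready by round $\lceil\log T\rceil+2b+24j+22$. So are the values $y_{u(\pi),j+1}$, because they lie in band $b-1$. The sum has at most $2^{T+1}$ terms and takes two more rounds. This proves (7).

The whole iteration thus has $R=O(d/T+\log P)=O(J)$ rounds and $n\,p^{O(1)}$ gates.

*Boolean cost.* The inputs of the round circuit are dyadic numbers of $P^{O(1)}$ bits, computable in depth $O(J)$. Multiply all of them, including the constants, by a common denominator $2^F$. This multiplies round $i$ by $2^{2^iF}$ and makes all values integers. These integers have at most $2^RP^{O(1)}=p^{O(1)}$ bits.

Apply Lemma 3.2 with a power of two large enough to recover the signed values. The depth is $O(T(R+\log P))=O(d+T\log P)$. The final addition and rounding take depth $O(J)$. ∎

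## 7 The Delay of Whole Programs

Lemma 7.1 uses the correction stage twice. Its first use supplies the leading digits for its second use.

**Lemma 7.1.** *Let $d=tJ$ with $1\le t\le T$, and let $d\le P=O(p)$. Consider a $\sigma$-safe program of depth $d$ with $n$ nodes, whose inputs are multiples of $2^{-P}$. Its node values can be computed as multiples of $2^{-P}$, with errors less than $2^{-P}$, in depth $O(TJ)$ and size $n\,p^{O(1)}$.*

*Proof.* Put $P_1=2\kappa d+d\log K+2=O(J^2)$. Truncate the inputs to $P_1$ fractional bits, and cut the program into $t$ blocks of depth $J$. Evaluate the blocks in order, each by Lemma 5.1 with $s=2\kappa J$ followed by Theorem 6.2 at precision $P_1$.

By (1), the computed values differ from the exact ones by at most

$$2K^d2^{-P_1}=2^{-2\kappa d-1}\le\sigma.$$

In particular, each block is $2\sigma$-safe on the inputs it actually receives. One block takes depth $O(J+T\log P_1)=O(J)$, so this pass takes depth $O(d)$.

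Round its results to the nearest multiples $c_v$ of $2^{-2\kappa d}$. These satisfy the assumptions of Section 6 for the full program. Now apply Theorem 6.2 to the full program, with its original inputs and precision $P$. ∎

> **Theorem 7.2.** *Every program over $\mathcal G$ with $n$ nodes and depth $D$ has a Boolean circuit of size $n\,p^{O(1)}$ and depth*
> $$O(D+\log p\,\log^*p)$$
> *with the following property. Suppose that the inputs are multiples of $2^{-p}$ of magnitude at most $2^q$, and that every $2^{-p}$-execution on these inputs is legal. Then the circuit returns the last level of one such execution.*

*Proof.* Cut the program into blocks of depth $TJ$, padding the last block with copies. Apply Lemma 7.1 to each block with $t=T$ and $P=p$.

This realizes an execution that is exact inside each block and errs by less than $2^{-p}$ on the block's last original level. Each block is legal on its actual inputs, because the execution so far could be continued with no further errors. The total depth is $O(\lceil D/(TJ)\rceil TJ)$. ∎

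**Tightness.** Let $1\le D\le p/2$. A balanced tree of LNS multiplications adds $2^D$ stored logarithms, with total error at most $2^{-p/2}$.

Fix $1\le i\le p/2-2$. Set one input to either $0$ or $2^{-i}$, another to $-2^{-i-1}$, and the rest to zero. The two choices force opposite output signs. The sign therefore depends on at least $2^D(\lfloor p/2\rfloor-2)$ input bits. Any circuit with the property in Theorem 7.2 has depth at least $D+\log p-O(1)$ for this program.

## 8 Carry-Free Formats

Theorem 7.2 allows neighbouring operations to share work. We now place all unfinished work inside the words, so that an operation sees only its two operands.

**Definition 8.1.** A *clocked format* with error $\epsilon$, a power of two, consists of sets $W_\phi\subseteq\{0,1\}^L$ and value maps $\nu_\phi:W_\phi\to\mathbb R$, indexed by a phase $\phi\in\mathbb Z/d\mathbb Z$. It has the following circuits.

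- For each operation $g$ there is a circuit $C_g$, independent of the phase. If $u,w\in W_\phi$ and $g$ is legal on their values, then $C_g(u,w)\in W_{\phi+1}$ and
$$\bigl|\nu_{\phi+1}(C_g(u,w))-g(\nu_\phi(u),\nu_\phi(w))\bigr|\le\epsilon.$$
- For each phase, an encoder represents any in-range binary multiple of $\epsilon$ exactly.
- For each phase, a decoder returns a binary number within $\epsilon$ of the value of a word.

In a synchronous machine, the phase is the cycle number modulo $d$, and an idle register executes a copy.

### 8.1 Tame operations

> **Theorem 8.2.** *For each integer $1\le t\le\log^*p$, there is a clocked format for $\mathcal G$ with error $2^{-p}$ such that:*
>
> - *every operation has depth $O((\log^*p)/t)$ and bounded fan-out;*
> - *encoding and decoding have depth $O(\log p\,\log^*p)$;*
> - *the word length and all circuit sizes are $p^{O(t)}$.*
>
> *In particular, $t=\log^*p$ gives constant depth for every operation, and $t=1$ gives polynomial size.*

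*Proof.* Put $d=tJ$ and $P=p+(d+1)\log K+4$, so that

$$2K^d2^{-P}=\sigma2^{-p}.\tag{8}$$

Let $\mathcal E$ be the circuit of Lemma 7.1 for a complete binary tree of height $d$, with only the root as output. It has size $2^dp^{O(1)}$ and depth $O(TJ)$. Bound its fan-out by (F3), and insert identity gates so that all wires join consecutive layers. Cut it into slices $\mathcal E_1,\dots,\mathcal E_d$, each of depth $O(T/t)$.

*Words.* A word is a complete binary tree whose nodes have *ages* $0,\dots,2d-1$, where age means distance from the root. Each node holds an operation label and a state. At age $i<d$, the state is an input vector for $\mathcal E_{i+1}$. At age $i\ge d$, it is a binary number with $P$ fractional bits. The word length is $2^{O(d)}p^{O(1)}=p^{O(t)}$.

*Operations.* The circuit $C_g$ does the following.

1. It joins the operand trees under a new root labelled $g$, and discards their oldest level.
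2. It passes every state of former age $i<d$ through $\mathcal E_{i+1}$. It copies the other retained states and the labels.
3. It fills the root's state with the labels of new age less than $d$ and the numbers of new age $d$.

This circuit has depth $O(T/t)$ and bounded fan-out.

*Values and validity.* For $0\le\phi<d$, evaluate the labels of age less than $d+\phi$ exactly, using the numbers of age $d+\phi$ as leaves. Let $\nu_\phi$ be the resulting root value. A word belongs to $W_\phi$ if this evaluation is defined and the following conditions hold:

- (a) every operation of age less than $\phi$ is legal;
- (b) the tree of height $d$ below each node of age $\phi$ is $\sigma$-safe;
- (c) each node of age $\phi$ holds the result of applying $\mathcal E_1,\dots,\mathcal E_\phi$ to that tree.

*Correctness.* Apply a legal operation to two words of $W_\phi$. If $\phi<d-1$, the leaves that define their values are copied. The new value is then exactly the result of the operation, and (a)–(c) hold at phase $\phi+1$.

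If $\phi=d-1$, the evaluations in (c) finish. Each node of new age $d$ now holds its previous exact value with error less than $2^{-P}$. All operations above these nodes were legal before this replacement. By (1) and (8), the replacement moves every value by at most $\sigma2^{-p}$. The new tree of height $d$ is therefore $\sigma$-safe, and its root has the required accuracy. Step 3 supplies (c) at phase 0, where (a) is vacuous.

*Conversions.* To encode $x$, label every node as a copy and put $x$ at age $d+\phi$. Compute the states in (c) with the first $\phi$ slices.

To decode, finish the evaluations at age $\phi$. Pad the tree above them with copies to height $d$, and apply $\mathcal E$ once more. By (1) and (8), this tree is $\sigma$-safe and the total error is at most $2^{-p}$. Both conversions have depth $O(TJ)$ and size $p^{O(t)}$. ∎

Idle registers do not drift indefinitely. After two returns to phase 0, a repeatedly copied value is a multiple of $2^{-P}$. The evaluator preserves such a value, because its error is strictly less than $2^{-P}$.

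### 8.2 The co-transformation range

Near zero, $\Phi^-$ has unbounded derivative, so the leading digits of the operands no longer determine those of the result. Here we combine the same word structure directly with Jung's method. Values now denote the signed numbers themselves.

> **Theorem 8.3.** *Let $1\le E\le p^{O(1)}$ be an integer. Call $+,-,\times,\div$ or a copy legal if its operands and exact result have magnitude at most $2^E$, and any divisor has magnitude at least $2^{-E}$. These operations have a clocked format with error $2^{-p-E}$, operation depth $O(\log^*p)$ and conversion depth $O(\log p\,\log^*p)$. The word length and circuit sizes are $p^{O(1)}$.*

Thus every result of magnitude at least $2^{-E}$ has relative error at most $2^{-p}$, however much cancellation occurs. Taking $E=2^q$ gives the dynamic range of the LNS.

*Proof.* Put $d=J$ and $P=p+E+2+d(3E+4)$. Call a tree safe if its exact evaluation has no zero divisor and no value of magnitude above $2^{E+1}$.

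To evaluate a safe tree of height $d$, represent each value by an integer numerator and denominator. The pair at a node is a linear combination of products of its children's entries, with coefficients in $\{0,\pm1\}$ determined by the label. This takes $O(d)$ rounds, and all integers have $p^{O(1)}$ bits. Lemma 3.2 and one final division give the root with error less than $2^{-P}$, in depth $O(TJ)$ and size $p^{O(1)}$.

Use this evaluator in the proof of Theorem 8.2. It remains to replace (1) and (8). Within distance $2^{-E-1}$ of a legal argument, each operation is Lipschitz with constant at most $2^{3E+4}$. For division, this follows from

$$\frac1{|y|}+\frac{|x|}{y^2}\le2^{E+1}+2^{3E+3}.$$

Changing the leaves of a legal tree of height at most $d$ by $2^{-P}$ therefore moves its values by at most $2^{-p-E-2}$. This preserves safety and gives the required operation error. Decoding adds only a further $2^{-P}$. ∎

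## 9 Concluding Remarks

### 9.1 Contribution

1. For straight-line LNS programs without cancellation or overflow, precision contributes only an additive $O(\log p\,\log^*p)$ to the depth of polynomial-size non-uniform circuits. The same holds for every fixed finite set of tame operations.
2. One clocked format of length $p^{O(\log^*p)}$ makes all operations in such a set carry-free.
3. For the four rational operations on the ranges of Theorem 8.3, arbitrary cancellation costs depth $O(\log^*p)$ with polynomial word length.

### 9.2 Future Directions

**The remaining factor.** Improving Theorem 7.2 to depth $O(D+\log p)$ for LNS would settle an old question [11, 12]. A $(+,\times)$-formula of depth $D$ with inputs in $\{0,1\}$ has value at most $2^{2^D}$. Replacing its zeros by $2^{-2^D-2}$ changes that value by at most $1/4$. An LNS execution with $p=2^{D+4}$, followed by one exponentiation and rounding, then recovers the value exactly. Every function in $\#\mathrm{NC}^1$ would therefore have non-uniform circuits of logarithmic depth.

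**Cancellation and clocks.** We do not know whether the operations of Theorem 8.3 can have constant depth. We also do not know whether the phases in Theorem 8.2 can be removed at the same cost.

**Pragmatic considerations.** Our size exponents are large. The schedule of Lemma 6.1, in which the newest digits pass through the fewest multipliers, does not depend on residue arithmetic. Combining it with the explicit interpolation bounds of [1] may be useful for chains of LNS additions at ordinary precisions.

## Appendix: Proof of Lemma 3.2

Consider moduli $\ell\le2^{2^k}$, with inputs and outputs given as binary residues. We construct evaluators for circuits of at most $k$ rounds, with depth at most $k\,c(k)$ and size at most $s(k)$ per gate. A circuit of $R$ rounds can be cut into such pieces. It then has depth at most $(R+k)c(k)$ and size at most $2s(k)$ per gate.

If $k\le\max(T,100)$, evaluate each round directly by (F2). This gives $c(k)=O(T)$ and $s(k)=2^{O(T)}$.

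Otherwise, lift the inputs to integers in $[0,\ell)$. A round takes $b$-bit integers to integers of at most $2b+T$ bits. After $k$ rounds, all values therefore have at most

$$2^k(2^k+T)\le B:=2^{2k+1}$$

bits. They are determined by their residues modulo the first $B$ primes, each of which is at most $B^2=2^{4k+2}$.

Evaluate the circuit modulo these primes in parallel, recursively, with parameter $k'=\lceil\log(4k+2)\rceil$. Reducing the inputs, reconstructing by the Chinese remainder theorem, and reducing modulo $\ell$ take depth $O(k)$ and size $2^{O(k)}$ per gate, by (F2). Hence

$$c(k)\le O(1)+(1+k'/k)\,c(k'),\qquad s(k)\le2^{O(k)}s(k').$$

Start with $k=\lceil\log m\rceil$. The recursion has $O(\log^*m)=O(T)$ levels. At each recursive step $k>100$ and $k'\le\sqrt k$. Consequently the product of the factors $1+k'/k$ is bounded by an absolute constant, and the successive values of $k$ sum to $O(\log m)$.

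It follows that $c(k)=O(T)$ and $s(k)=m^{O(1)}2^{O(T)}=p^{O(1)}$. ∎
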